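\documentclass[conference,a4paper,10pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Nbar}{\overline{N}}
\newcommand{\Mpre}{M/M/1\textsuperscript{*}}
\newcommand{\Mbuf}{M/M/1/2\textsuperscript{*}}
\allowdisplaybreaks

\begin{document}

\title{Age of Two-Step Update Processing with\\ Exponential Steps: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ramani, Seskar and Yates gave formulas for the average age and the power consumption of seven two-server systems in which an update needs two steps with independent exponential durations. Their main tool is the stochastic hybrid systems method. We derive all the formulas by reading the ticks of the service clocks backward in time. In the series systems, the age is proportional to the mean number of coin tosses needed to find a short pattern. For independent parallel servers, two such searches race, and it is enough to know how often they are tied. No system of equations is solved. Two of the original formulas need correction: the age of the preemptive series system and the power of one coordinated parallel system. With these corrections, we also prove the conclusions on optimal rates and on the ranking of the seven systems that were originally drawn numerically, for every power exponent $\alpha\ge3$.
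\end{abstract}

\section{Introduction}
A sensor reading sent to an edge server is often useful only after several computations have been applied to it in order. A designer with two processors can give one step to each, or let both run the whole computation. The choice affects the Age of Information (AoI) at the receiving monitor, and also the power spent to keep that age low.

\subsection{AoI and Two-Step Processing Systems}
Ramani, Seskar and Yates \cite{RSY} study this choice for two exponential steps. Their main result is a closed form for the average age and the average power in each of four series and three parallel systems. It is given as a list of formulas, which we collect in Theorem~\ref{thm:main}. Six of the ages are obtained from the stochastic hybrid systems (SHS) theorem of \cite{YK}. That method tracks every age variable in every discrete state. It leads to $12$ linear equations for the series system with a buffer and to $24$ for independent parallel servers, and the eliminations are left to the reader.

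The age at a given instant, however, depends on one update only, the one that the monitor holds. We trace this update back to its generation and ignore the others.

\subsection{Age-Power Trade-off}
The formulas are used in \cite{RSY} to minimize age under a power budget. Computations at the power exponent $\alpha=5$ indicate that step~2 should run at least as fast as step~1 and that parallel servers are preferable. Our derivation gives the formulas in a form from which these statements follow by elementary inequalities.

\subsection{Paper Outline and Main Contributions}
Section~\ref{sec:model} states the model and Theorem~\ref{thm:main} and sets up the backward search. Sections~\ref{sec:series} and~\ref{sec:parallel} prove the theorem for all positive rates. They use basic properties of Poisson processes and two-state Markov chains, and no result from the AoI literature. Section~\ref{sec:eval} matches our expressions with those of \cite{RSY} and treats the optimization for $\alpha\ge3$. Section~\ref{sec:open} discusses what remains open.

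Twelve of the fourteen age and power formulas are recovered as printed. The other two do not hold for the systems described in \cite{RSY}. The \Mpre{} age is $2/\mu_1+1/\mu_2$. The printed value $1/\mu_1+1/\mu_2$ belongs to a variant, which our proof also covers. The printed P-CAF power uses an incorrect stationary distribution.

\subsection{Related Work}
The closest results in spirit concern preemptive networks. Yates \cite{Yates} showed that the age in a line of preemptive memoryless servers is distributed as a sum of independent exponentials, and his ``fake updates'' correspond to our ticks at an idle server. Nasser, Issa and Abou-Faycal \cite{NIA} extended this to a shortest-path formula for general preemptive networks. Both papers use moment generating functions. Our \Mpre{} formula is of this known type. The other systems block, buffer or synchronize updates.

Costa, Codreanu and Ephremides \cite{CCE} analyzed the M/M/1/1 and \Mbuf{} queues with fresh arrivals. Kesidis, Konstantopoulos and Zazanis \cite{KKZ} treat small buffers by Palm calculus, conditioning on the preceding departures and reversing the Poisson arrivals. Queues whose arrivals are already aged are studied in \cite{ZOS,MADU}. As \cite{RSY} notes, the \Mbuf{} age below was first found by Gong, Kuang, Chen and Ma \cite{Gong}, who integrate piecewise conditional densities.

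For parallel servers, it is standard that the age is the minimum of the ages due to the individual servers; see, e.g., \cite{BPV}. Two zero-wait servers with a single service step are analyzed in \cite{Chen,AU}.

Our general tools are classical: uniformization \cite{Jensen}, tracing Poisson clocks backward \cite{Harris}, and coupling from the past \cite{PW}. What we add is the patterns that locate the monitor's update, and the use of ties to evaluate the minimum.

\section{System Model Overview}\label{sec:model}
\subsection{Processing Speed and Power Consumption}
There are two servers, and each update needs step~1 followed by step~2. Every execution of step $i$ takes an independent $\exp(\mu_i)$ time, where $\mu_i>0$ is the rate. This holds even when both servers work on the same update. A server draws power $(\E[C]\mu_i)^\alpha$ in step $i$ and none when idle. Here $\E[C]$ is the mean workload of a step and, as in \cite{RSY}, $\alpha\ge3$.

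The monitor keeps the freshest fully processed update, and its age is the time since that update was generated. Let $\Delta$ be the long-run average age, and let $\Nbar_i$ be the average number of servers in step $i$. We write $\rho=\mu_1/\mu_2$ and
\begin{equation}
s=\mu_1+\mu_2,\quad p=\frac{\mu_1}{s},\quad q=\frac{\mu_2}{s},\quad u=pq.
\end{equation}
Thus $1/p+1/q=1/u$ and $p+q^2=1-u$.

\subsection{Problem Formulation}
Given a power budget $P>0$, the rates are chosen to
\begin{equation}\label{eq:opt}
\begin{split}
&\text{minimize}\quad\Delta\\
&\text{subject to}\quad W:=\Nbar_1\mu_1^\alpha+\Nbar_2\mu_2^\alpha\le P/\E[C]^\alpha.
\end{split}
\end{equation}
The power-weighted processor activity of \cite{RSY} is $W/\mu_2^\alpha$. The next theorem supplies the data for \eqref{eq:opt}. Each system is defined in the subsection that proves its row.

\begin{theorem}\label{thm:main}
For independent exponential steps with any rates $\mu_1,\mu_2>0$, the ages and activities are as follows.
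\begin{center}\upshape\small
\renewcommand{\arraystretch}{2}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lccc}
\toprule
System & $s\Delta$ & $\Nbar_1$ & $\Nbar_2$\\
\midrule
\Mpre & $2/p+1/q$ & $1$ & $p$\\
\Mbuf & $\dfrac2u-1+\dfrac{p^3(1+u)}{1-u}$ & $1$ & $\dfrac{p}{1-u}$\\
M/M/1/1 & $2/u$ & $1$ & $p$\\
SSS & $2/u-1$ & $q$ & $p$\\
\midrule
P-SSS & $\dfrac{5-u+2u^2+u^3}{4u}$ & $2q$ & $2p$\\
P-CAF & $\dfrac1u+p+\dfrac12-\dfrac1{1+p}$ & $\dfrac2{1+p}$ & $\dfrac{2p}{1+p}$\\
P-SIU & $1/u-1/2$ & $2q$ & $2p$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\subsection{Backward Search Overview}
Run two independent Poisson clocks of rates $\mu_1$ and $\mu_2$ on the whole time axis. A tick of clock $i$ carries the \emph{letter} $i$. It completes step $i$ if that step is in progress, and otherwise does nothing. By memorylessness, this realizes each series system. In P-SSS each server has its own pair of clocks, and in P-SIU the clocks run at double speed. P-CAF has a third clock, of rate $\mu_1$, which acts only when both servers are in step~1.

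The initial state plays no role. Under each policy below, six consecutive ticks with letters $221212$ determine the subsequent state, timestamps included. (In P-SSS, each server needs such a block.) This defines a stationary version of the system. The time $R$ that one must look back from $0$ to see the required blocks has finite mean. A system started at time $-t$ has the stationary age at time $0$ if $R<t$, and age at most $t+O(1)$ otherwise. Since $t\Prob(R\ge t)\to0$, its mean age converges to the stationary mean, which is also the time average by the ergodic theorem. We therefore study the stationary system at time $0$.

Number the ticks of one pair of clocks backward from time $0$. Their letters are independent, each being $1$ with probability $p$. The gaps between them, starting with the gap next to time $0$, are independent $\exp(s)$ variables and are independent of the letters. Suppose that the monitor's update was generated at tick number $K$, where $K$ depends only on the letters. Its age is then a sum of $K$ gaps, so
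\begin{equation}\label{eq:count}
s\Delta=\E[K].
\end{equation}

To \emph{search} for $i$ is to move backward until a letter $i$ is met. This takes an $\exp(\mu_i)$ time, and on average $1/p$ ticks if $i=1$ and $1/q$ ticks if $i=2$. The unread past is then an independent copy of the whole past. ``The search $2,1,1$'' means three such searches in succession, starting from time $0$. A \emph{run} is a maximal block of equal letters. Blocks, and the words first, last, before and after, refer to forward time.

\section{Age Analysis: Servers in Series}\label{sec:series}
Here server $i$ executes step $i$. In the first three systems, server~1 generates a new update whenever it finishes one. Thus $\Nbar_1=1$, every $1$ is an arrival at server~2, and the arriving update was generated at the $1$ before it.

\subsection{\Mpre}\label{sec:pre}
An arrival replaces any update in service at server~2. Just after a $2$, the monitor therefore holds the latest arrival, whether it was delivered at that tick or earlier. So the search $2,1$ finds the arrival of the monitor's update, and the search $2,1,1$ finds its generation. By \eqref{eq:count},
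\begin{equation}
s\Delta=1/q+2/p.
\end{equation}
Server~2 is busy exactly when the last letter is $1$, so $\Nbar_2=p$.

Consider the variant in which the update at server~1 is refreshed continuously, so that it reaches server~2 with age zero. The search then ends after $2,1$, and $\Delta=1/\mu_1+1/\mu_2$. This is the value printed in \cite[Sec.~III-A]{RSY}. In the system described there, however, an update is generated at the previous completion of step~1, which adds $1/\mu_1$.

\subsection{\Mbuf}
An arrival that finds server~2 busy enters a waiting room of size one and replaces any update there. Let $t_1>t_2>a_1>a_2$ be the ticks found by the search $2,2,1,1$. Let $A$ be the event that some $1$ lies between $t_2$ and $t_1$. It has probability $p$ and is independent of the letters before $t_2$. Let $B$ be the event that the room is occupied just before $t_2$.
\begin{itemize}
\item If $B$ holds, the update that arrived at $a_1$ enters service at $t_2$ and is delivered at $t_1$. It was generated at $a_2$.
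\item If $B$ fails, that update has been delivered by $t_2$, and server~2 is then idle. If $A$ also fails, the monitor keeps it. If $A$ holds, the monitor receives at $t_1$ the first arrival after $t_2$, which was generated at $a_1$.
\end{itemize}
So the generation time is $a_2$ on $A^c\cup(A\cap B)$ and $a_1$ otherwise. Let $L$ be the number of ticks in the search from $a_1$ to $a_2$. Since $\E[L]=1/p$,
\begin{equation}\label{eq:buf}
\E[K]=\frac2q+\frac1p+\frac qp+p\E[L\mathbf 1_B].
\end{equation}

Every $2$ empties the room, so $B$ occurs in exactly two ways. Either $t_2$ is preceded by $11$, and then $L=1$. Or it is preceded by $21$, and the room was occupied before these two ticks. In that case $t_2$ is preceded by $121$, so $L=2$. Hence $\beta=\Prob(B)$ satisfies $\beta=p^2+u\beta$, and
\begin{equation}
\beta=\frac{p^2}{1-u},\qquad \E[L\mathbf 1_B]=p^2+2u\beta=(1+u)\beta.
\end{equation}
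Substitution in \eqref{eq:buf} gives
\begin{equation}
s\Delta=\frac2u-1+\frac{p^3(1+u)}{1-u}.
\end{equation}
Server~2 is busy when the last letter is a $1$, or is a $2$ that found the room occupied. Thus $\Nbar_2=p+q\beta=p/(1-u)$.

\subsection{M/M/1/1}
An arrival that finds server~2 busy is dropped. Server~2 is busy exactly when the last letter is $1$, so $\Nbar_2=p$. It accepts the first arrival of each run of $1$s and delivers it at the $2$ that follows the run.

The search $2,1$ lands in the last completed run of $1$s. The first arrival of this run was generated at the last $1$ before the run, which a further search $2,1$ finds. So $K$ is the length of the search $2,1,2,1$, and
\begin{equation}
s\Delta=2/p+2/q=2/u.
\end{equation}

\subsection{Synchronous Sequential Service (SSS)}\label{sec:sss}
Only one update is in the system, and a new one is generated at each delivery. Step~2 is in progress when the last letter is $1$, and step~1 otherwise. So $\Nbar_1=q$ and $\Nbar_2=p$, and the deliveries are the first ticks of the runs of $2$s.

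The monitor's update was generated at the second-to-last delivery. The search $2,1$ goes exactly one tick beyond the last delivery, and the search $2,1,2,1$ goes exactly one tick beyond the second-to-last. Hence
\begin{equation}
s\Delta=2/u-1.
\end{equation}

\section{Age Analysis: Parallel Servers}\label{sec:parallel}
Each server can now execute both steps.

\subsection{Parallel SSS (P-SSS)}
The servers work independently. Each takes an update through both steps, delivers it, and generates another. The age at the monitor is $\min(X,X')$, where $X$ and $X'$ are independent SSS ages. The following lemma evaluates such a minimum one stage at a time.

\begin{lemma}\label{lem:tie}
Let $U,U'$ be integrable. Let $T,T'$ be independent $\exp(c)$ variables, independent of $(U,U')$. If $\tau$ is the probability that $[U,U+T]$ and $[U',U'+T']$ overlap, then
\[
\E[\min(U+T,U'+T')]=\E[\min(U,U')]+\frac{1-\tau/2}{c}.
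\]
\end{lemma}
\begin{proof}
Condition on $(U,U')$, and say $d=U'-U\ge0$. The intervals overlap when $T\ge d$, which has probability $e^{-cd}$. The minimum increases by $\min(T,d+T')$. By memorylessness, this has mean $(1-e^{-cd})/c+e^{-cd}/(2c)$.
\end{proof}

Run the search $2,1,2,1$ for both servers simultaneously in backward time, and let $Z,Z'$ be the durations. Stages 1 and 3 end at rate $\mu_2$, and stages 2 and 4 at rate $\mu_1$. Let $\tau_k$ be the probability of a \emph{tie} at stage $k$, meaning that at some moment both searches are in that stage.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,x=1.2cm,y=0.85cm,
 st/.style={circle,draw,inner sep=1.5pt,font=\small},
 tie/.style={st,fill=black!15},
 lb/.style={font=\small,inner sep=1.5pt}]
\node[tie] (n11) at (0,0) {$11$};
\node[st]  (n12) at (1,1) {$12$};
\node[tie] (n22) at (2,0) {$22$};
\node[st]  (n13) at (2,2) {$13$};
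\node[st]  (n23) at (3,1) {$23$};
\node[st]  (n14) at (3,3) {$14$};
\node[tie] (n33) at (4,0) {$33$};
\node[st]  (n24) at (4,2) {$24$};
\node[st]  (n34) at (5,1) {$34$};
\node[tie] (n44) at (6,0) {$44$};
\path[->,auto]
(n11) edge node[lb]{$1$} (n12)
(n12) edge node[lb]{$q$} (n22)
(n12) edge node[lb]{$p$} (n13)
(n22) edge node[lb]{$1$} (n23)
(n13) edge node[lb]{$\frac12$} (n23)
(n13) edge node[lb]{$\frac12$} (n14)
(n23) edge node[lb]{$p$} (n33)
(n23) edge node[lb]{$q$} (n24)
(n14) edge node[lb]{$q$} (n24)
(n33) edge node[lb]{$1$} (n34)
(n24) edge node[lb]{$\frac12$} (n34)
(n34) edge node[lb]{$q$} (n44);
\end{tikzpicture}
\caption{The unordered pair of stages of the two searches, with transition probabilities. Ties are shaded. Moves that end a search are omitted.}
\label{fig:race}
\end{figure}

The next search to advance is chosen in proportion to the two current rates, which gives Fig.~\ref{fig:race}. The pair $23$ is visited with probability $q+p/2=(1+q)/2$, so $\tau_3=(p+u)/2$. Exactly one of $23$ and $14$ is visited, so $24$ is visited with probability $q$. Then $34$ is visited with probability $\tau_3+q/2=(1+u)/2$. Altogether,
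\begin{equation}
\tau_1=1,\quad\tau_2=q,\quad\tau_3=\frac{p+u}2,\quad\tau_4=\frac{q(1+u)}2.
\end{equation}
Applying Lemma~\ref{lem:tie} to each stage gives
\begin{align}
s\E[\min(Z,Z')]&=\frac2u-\frac{\tau_1+\tau_3}{2q}-\frac{\tau_2+\tau_4}{2p}\nonumber\\
&=\frac{8-p(2+p+u)-q^2(3+u)}{4u}\nonumber\\
&=\frac{5+3u+u^2}{4u},
\end{align}
because $2p+p^2+3q^2=3-4u$ and $p+q^2=1-u$.

By Section~\ref{sec:sss}, each search has gone one tick too far. So $Z=X+G$, where $G$ is the gap between ticks $K$ and $K+1$, and likewise $Z'=X'+G'$. Since $K$ depends only on the letters, $G$ is $\exp(s)$ and independent of $X$. The two extra gaps overlap exactly when, as one search ends, the other is in stage~4 and the next letter it reads is $1$. This has probability $p\tau_4=u(1+u)/2$. One more use of Lemma~\ref{lem:tie} gives
\begin{align}
s\Delta&=\frac{5+3u+u^2}{4u}-1+\frac{u(1+u)}4\nonumber\\
&=\frac{5-u+2u^2+u^3}{4u}.
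\end{align}
The activities are twice those of SSS.

\subsection{Parallel Coordinated Alternating Freshness (P-CAF)}
A server that completes step~1 moves on to step~2, while the other drops its work and starts step~1 on a new update. When step~2 is completed, both servers start step~1 on a common new update. Thus every completion generates an update. A delivered update entered step~2 one completion before its delivery, and was generated two completions before it.

Time alternates between periods of type~I, with both servers in step~1, and of type~II, with one server in each step. They end at rates $2\mu_1$ and $\mu_2$. Type~II therefore has probability
\begin{equation}
\theta=\frac{2\mu_1}{2\mu_1+\mu_2}=\frac{2p}{1+p},
\end{equation}
and $\Nbar_1=2-\theta$, $\Nbar_2=\theta$. (The activities in \cite[Sec.~IV-B]{RSY} are computed with $p$ in place of $\theta$.) Inside type~II periods, step~1 completions form a Poisson process of rate $\mu_1$. A stationary two-state chain is reversible, so the same description holds in backward time.

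The last delivery is the start of the last type~I period, at mean distance $\theta/\mu_2+1/(2\mu_1)$. Moving back from it, we are in a type~II period and meet a completion in mean time $1/s$. With probability $p$ this completion is interior to the period, and the one before it is a further $1/s$ away on average. With probability $q$ it is the start of the period, and the one before it is a further $1/(2\mu_1)$ away on average. Since $\theta/q=1/q-1/(1+p)$,
\begin{align}
s\Delta&=\frac\theta q+\frac1{2p}+1+p+\frac q{2p}\nonumber\\
&=\frac1u+p+\frac12-\frac1{1+p}.
\end{align}

\subsection{Parallel Shared Intermediate Updates (P-SIU)}
Both servers execute the same step of the same update, and both move on when either finishes. A new update is generated at each delivery. This is SSS with rates $2\mu_1,2\mu_2$ and two active servers, so the SSS age is halved and the activities are doubled. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

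\section{Analytical Evaluation}\label{sec:eval}
\subsection{Agreement with the Original Formulas}
The ages in \cite{RSY} are written as $1/\mu_2$ times a function of $\rho$. To compare, multiply $s\Delta$ by $q$ and put $p=\rho/(1+\rho)$, $q=1/(1+\rho)$. For M/M/1/1 this gives $\mu_2\Delta=2(1+1/\rho)$. For SSS it gives $2+1/\rho+1/(\rho(1+\rho))$, and for P-SIU half of that. For \Mbuf, the identity $u(1+u)=2-(1-u)(2+u)$ gives
\begin{align*}
\mu_2\Delta&=\frac2\rho+\frac{2p^2}{1-u}+(1-p^2)(1+u)\\
&=\frac2\rho+\frac{2\rho^2}{1+\rho+\rho^2}+\frac{(1+2\rho)(1+3\rho+\rho^2)}{(1+\rho)^4}.
\end{align*}
For P-SSS,
\begin{align*}
\mu_2\Delta&=\frac1p+\frac{1-u}{4p}+\frac{qu(2+u)}4\\
&=1+\frac1\rho+\frac{1+\rho+\rho^2}{4\rho(1+\rho)}+\frac{\rho(1+2\rho)(2+\rho)}{4(1+\rho)^5}.
\end{align*}
For P-CAF,
\begin{align*}
\mu_2\Delta&=\frac{3q}2+\theta+\frac1\rho-q^2\\
&=\frac3{2(1+\rho)}+\frac{2\rho}{1+2\rho}+\frac{1+\rho+\rho^2}{\rho(1+\rho)^2}.
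\end{align*}
These six ages are the printed ones. The same substitution gives the printed activities of all systems except P-CAF.

\subsection{Optimal Service Rates}
Multiplying both rates by $c$ divides $\Delta$ by $c$ and multiplies $W$ by $c^\alpha$. So the constraint in \eqref{eq:opt} is tight at an optimum, $J=\Delta W^{1/\alpha}$ depends only on $\rho$, and the optimal age is
\begin{equation}
\E[C]P^{-1/\alpha}J^*,\qquad J^*=\inf_{\rho>0}J(\rho).
\end{equation}
As observed in \cite{RSY}, an optimal ratio $\rho^*$ does not depend on $P$.

\begin{theorem}\label{thm:opt}
Let $\alpha\ge3$, and consider the seven systems of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] In each system $J^*$ is attained, and every optimal ratio satisfies $\rho^*\le1$.
\item[(b)] For SSS, P-SSS and P-SIU, $\rho^*=1$, and $J^*$ equals $\frac72$, $\frac{313}{128}2^{1/\alpha}$ and $\frac742^{1/\alpha}$, respectively. For M/M/1/1, $\rho^*$ is the positive root of $\rho^\alpha(1+\rho)=1-1/\alpha$.
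\item[(c)] The optimal values satisfy
\begin{multline*}
\max(J^*_{\textup{P-SIU}},J^*_{\textup{P-CAF}})<J^*_{\textup{P-SSS}}<J^*_{\textup{M/M/1}^*}\\
<J^*_{\textup{SSS}}<\min(J^*_{\textup{M/M/1/1}},J^*_{\textup{M/M/1/2}^*}).
\end{multline*}
\end{enumerate}
\end{theorem}

\begin{proof}
By the power mean inequality,
\begin{equation}\label{eq:mean}
(q\mu_1^\alpha+p\mu_2^\alpha)^{1/\alpha}\ge(q\mu_1^2+p\mu_2^2)^{1/2}=s\sqrt u,
\end{equation}
with equality at $\rho=1$. Every system has $\Nbar_1\ge q$, $\Nbar_2\ge p$ and $s\Delta\ge1/(2u)$. So $J\ge1/(2\sqrt u)$, which diverges as $\rho\to0$ or $\rho\to\infty$. Since $J$ is continuous, $J^*$ is attained.

\emph{SSS, P-SSS and P-SIU.} Let $n\in\{1,2\}$ be the number of active servers. By \eqref{eq:mean}, $J\ge n^{1/\alpha}\sqrt u\,s\Delta$, with equality at $\rho=1$. This bound is a constant multiple of $(2-u)/\sqrt u$ or of $(5-u+2u^2+u^3)/\sqrt u$. Both decrease strictly on $(0,1/4]$; the derivative of the second has the sign of $-5-u+6u^2+5u^3$. So the unique optimum is $u=1/4$, that is, $\rho=1$, and this gives the stated values.

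\emph{M/M/1/1 and \Mpre.} Put $y=\rho^{\alpha-1}(1+\rho)$. Then $J^\alpha$ is a constant multiple of $(k+\rho)^\alpha(1+1/y)$, with $k=1$ and $k=2$, respectively. Hence
\[
\frac{d\log J^\alpha}{d\log\rho}=\frac{\alpha\rho}{k+\rho}-\frac{\alpha-q}{1+y}.
\]
For $\rho\ge1$, the first fraction is at least $\alpha/3$ and the second is less than $\alpha/3$, so $\rho^*<1$. For $k=1$, multiplying the derivative by $(1+y)(1+\rho)$ gives $\alpha\rho^\alpha(1+\rho)-(\alpha-1)$. This completes (b).

\emph{\Mbuf{} and P-CAF.} Suppose that $\mu_1>\mu_2$, and exchange the two rates. This fixes $s$ and $u$ and lowers $p$, so it lowers $\Delta$. It also lowers $W$, since $W-\mu_1^\alpha-\mu_2^\alpha$ equals
\[
-\frac{q^2\mu_2^\alpha}{1-u}\quad\text{and}\quad\frac{q(\mu_1^\alpha-\mu_2^\alpha)}{1+p},
\]
respectively. So $\rho>1$ is not optimal, which completes (a).

\emph{Ranking.} P-CAF has $J(1)=\frac{13}62^{1/\alpha}$, and $\frac74<\frac{13}6<\frac{313}{128}$. This gives the first inequality. For \Mpre, $(W/2)^{1/\alpha}$ is a power mean of $\mu_1,\mu_2,0$ with weights $1/2,p/2,q/2$, so it is at least its value at $\alpha=2$. Using $(2+\rho)^2\ge4(1+\rho)$,
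\begin{align*}
(2^{-1/\alpha}J)^2&\ge\frac{(2+\rho)^2}2\Bigl(1+\frac1{\rho(1+\rho)}\Bigr)\\
&\ge2(1+\rho+1/\rho)\ge6>(313/128)^2.
\end{align*}
This gives the second. The third holds because \Mpre{} has $J(1)=3(3/2)^{1/\alpha}$ and $(7/6)^3>3/2$. Finally, at any given rates, SSS has smaller $\Delta$ and smaller $W$ than both M/M/1/1 and \Mbuf.
\end{proof}

The refreshed variant in Section~\ref{sec:pre} has half the age of M/M/1/1 and the same activities, so it has the same optimal ratio. At $\alpha=5$ this is the root $\rho^*\approx0.846$ of $\rho^5(1+\rho)=4/5$ found in \cite{RSY}. That variant has $J(1)=2(3/2)^{1/\alpha}<J^*_{\text{P-SSS}}$. The second inequality in (c) therefore depends on the correction of the \Mpre{} age.

\section{Open Problems: A Discussion}\label{sec:open}
The backward search needs exponential steps, because it uses the independence of letters and gaps. It also benefits from there being only two steps, since the last letter then reveals the state of a blocking or synchronous server. We do not know equally short patterns for longer pipelines. Theorem~\ref{thm:opt} does not order the two systems at either end of the ranking, and it does not address policies outside the seven, such as the waiting and state-dependent rates proposed in \cite{RSY}.

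\section{Conclusion}
For two exponential steps, the ages of the seven systems of \cite{RSY} can be found by following one update backward in time. Five of them are counts of ticks, one follows from a two-state chain, and one from four tie probabilities. The resulting expressions, two of which correct the original ones, show for every $\alpha\ge3$ that an optimal design never runs step~1 faster than step~2. They also show that, under a common power budget, each of the three parallel systems attains a lower age than each of the four series systems.

\begin{thebibliography}{99}
\bibitem{RSY} V. Ramani, I. Seskar, and R. D. Yates, ``Timely and energy-efficient multi-step update processing,'' arXiv:2411.19854, 2024.
\bibitem{YK} R. D. Yates and S. K. Kaul, ``The age of information: Real-time status updating by multiple sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, 2019.
\bibitem{Yates} R. D. Yates, ``The age of information in networks: Moments, distributions, and sampling,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~9, 2020.
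\bibitem{NIA} R. Nasser, I. Issa, and I. Abou-Faycal, ``Age distribution in arbitrary preemptive memoryless networks,'' arXiv:2202.01297, 2022.
\bibitem{CCE} M. Costa, M. Codreanu, and A. Ephremides, ``On the age of information in status update systems with packet management,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, 2016.
\bibitem{KKZ} G. Kesidis, T. Konstantopoulos, and M. Zazanis, ``Age of information for small buffer systems,'' arXiv:2106.08473, 2021.
\bibitem{ZOS} P. Zou, O. Ozel, and S. Subramaniam, ``Optimizing information freshness through computation-transmission tradeoff and queue management in edge computing,'' arXiv:1912.02692, 2019.
\bibitem{MADU} F. Miguelez, U. Ayesta, J. Doncel, and M. D. Ugarte, ``On the age of information in single-server queues with aged updates,'' arXiv:2506.19648, 2025.
\bibitem{Gong} J. Gong, Q. Kuang, X. Chen, and X. Ma, ``Reducing age-of-information for computation-intensive messages via packet replacement,'' arXiv:1901.04654, 2019.
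\bibitem{BPV} A. Bhati, S. R. B. Pillai, and R. Vaze, ``On the age of information of a queuing system with heterogeneous servers,'' arXiv:2109.05752, 2021.
\bibitem{Chen} Z. Chen, D. Deng, H. H. Yang, N. Pappas, L. Hu, Y. Jia, M. Wang, and T. Q. S. Quek, ``Analysis of age of information in dual updating systems,'' arXiv:2207.00781, 2022.
\bibitem{AU} N. Akar and S. Ulukus, ``Age of information in a single-source generate-at-will dual-server status update system,'' arXiv:2404.01229, 2024.
\bibitem{Jensen} A. Jensen, ``Markoff chains as an aid in the study of Markoff processes,'' \emph{Skand. Aktuarietidskr.}, vol.~36, 1953.
\bibitem{Harris} T. E. Harris, ``Additive set-valued Markov processes and graphical methods,'' \emph{Ann. Probab.}, vol.~6, no.~3, 1978.
\bibitem{PW} J. G. Propp and D. B. Wilson, ``Exact sampling with coupled Markov chains and applications to statistical mechanics,'' \emph{Random Structures Algorithms}, vol.~9, 1996.
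\end{thebibliography}

\end{document}
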